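# A Short Proof of the Convergence Rate of Partial Least Squares Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Forzani established a convergence rate for one-component partial least squares (PLS) predictions when the sample size and the number of predictors grow together. We give a short, self-contained proof of their theorem. It treats PLS as a simple regression on a contaminated predictor. The Cauchy–Schwarz inequality controls the denominator of that regression, and two elementary expectations control the contamination. No expansion of the quadratic forms in the PLS estimator is needed, nor is the original hypothesis that the noise-to-signal ratios tend to zero.

**Key Words:** Abundant regressions, Envelopes, High-dimensional prediction, Partial least squares.

## 1 Introduction

Adding predictors to a regression brings more information about the response, but also more parameters to estimate. Chemometricians have long used PLS in the expectation that the first effect can outweigh the second. Theory was at first discouraging, since Chun and Keleş (2010) showed that PLS can be inconsistent unless the number of predictors $p$ is small relative to the sample size $n$. Cook and Forzani (2018) then proved that, if information accumulates quickly enough, one-component PLS predictions converge at the root-$n$ rate however large $p$ may be.

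Their argument works with the quadratic forms that make up the estimator. One of these, $\hat\sigma^T\hat\Sigma\hat\sigma$ in the notation below, is a polynomial of degree six in the data and appears in a denominator. The proposition that controls these forms is proved in a separate supplement because of its length.

In this article we work instead with the $n$ PLS scores. Suitably scaled, they equal the values of the one relevant predictor plus a contamination vector, and a bound on the length of that vector replaces the analysis of the quadratic forms. Section 2 describes the model. Sections 3.1 and 3.2 review earlier work and state the result to be proved, and Section 3.3 gives the proof.

## 2 Dimension reduction

Let $Y\in\mathbb R$ and $X\in\mathbb R^p$ be jointly normal, with

$$Y=\mu+\beta^T(X-E(X))+\epsilon, \tag{1}$$

where $\epsilon\sim N(0,\tau^2)$ is independent of $X$. Write $\Sigma=\mathrm{var}(X)>0$ and $\sigma=\mathrm{cov}(X,Y)=\Sigma\beta$. The regression has one PLS component, written $u=1$, when $\sigma$ is an eigenvector of $\Sigma$ (Helland, 1990; Cook, Helland and Su, 2013). In that case

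$$\Sigma=\lambda\ell\ell^T+\ell_0\Omega_0\ell_0^T,\qquad \beta=\sigma/\lambda, \tag{2}$$

where $\ell=\sigma/\|\sigma\|$, the matrix $(\ell,\ell_0)$ is orthogonal and $\|\cdot\|$ is the Euclidean norm.

Limits are taken along any sequence of such regressions with $n\to\infty$. The dimension $p$ and all parameters may vary with $n$, subject to

$$\mathrm{var}(Y)=O(1),\qquad \beta^T\Sigma\beta\asymp1. \tag{3}$$

These conditions are part of the setting of Cook and Forzani (2018, Sections 2.3 and 3.2), who hold $\mathrm{var}(Y)$ constant. Here and below, numbering refers to their manuscript of July 13, 2016.

We separate signal from noise by setting

$$Z=\lambda^{-1/2}\ell^T(X-E(X)),\qquad V=\lambda^{-1/2}\ell_0^T(X-E(X)).$$

By (1), (2) and normality, $Z$, $V$ and $\epsilon$ are mutually independent, and

$$Y=\mu+bZ+\epsilon,\qquad Z\sim N(0,1),\qquad V\sim N(0,A), \tag{4}$$

where $A=\Omega_0/\lambda$ and $b=(\sigma^T\sigma/\lambda)^{1/2}=(\beta^T\Sigma\beta)^{1/2}\asymp1$.

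## 3 Partial Least Squares

### 3.1 PLS review

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, and let $\hat\sigma$ and $\hat\Sigma$ be the centered sample versions of $\sigma$ and $\Sigma$ with divisor $n$. The one-component PLS estimator (Helland, 1990; de Jong, 1993) is

$$\hat\beta=\frac{\hat\sigma^T\hat\sigma}{\hat\sigma^T\hat\Sigma\hat\sigma}\,\hat\sigma. \tag{5}$$

Cook and Forzani (2018) bounded the relative errors of the numerator and denominator of (5) in their Proposition 1, and then split the prediction error into three terms. Cook and Forzani (2019) extended the theory to several components, and Basa et al. (2024) obtained asymptotic distributions for one component. Castelli, Gannaz and Marteau (2023) gave a finite-sample bound on the in-sample error under a fixed design. They used deviation inequalities for quadratic forms, and set the estimator to zero when its denominator is small. Lin, Shi and Wang (2026) studied an importance-weighted version by perturbing the sample moments, assuming $\sigma^T\sigma\asymp p$ for their one-component consistency result.

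Our argument draws on three existing ideas. The first is the classical description of PLS as least squares regression on a score. The second is to compare regression on an estimated factor with regression on the true one, as is customary in econometric forecasting (Bai and Ng, 2006; for PLS, see Kelly and Pruitt, 2015, and Ahn and Bae, 2022). The third is that the squared lengths and the mutual inner products of high-dimensional noise vectors have different scales (Hall, Marron and Neeman, 2005). Our contribution is to combine these with the deterministic bound (10) below, which gives the full theorem without restrictions on $\Omega_0$.

### 3.2 Technical objective

Let $X_N$ be a new copy of $X$, independent of the data. The quantity of interest is the contribution of estimating $\beta$ to the error of prediction at $X_N$,

$$D_N=(\hat\beta-\beta)^T(X_N-E(X)).$$

Define the noise-to-signal ratios

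$$K_1=\frac{\mathrm{tr}(\Omega_0)}{n\,\sigma^T\sigma},\qquad K_2=\frac{\mathrm{tr}(\Omega_0^2)}{n(\sigma^T\sigma)^2},\qquad K_3=\frac{\{\mathrm{tr}(\Omega_0^3)\}^{1/2}}{n(\sigma^T\sigma)^{3/2}}.$$

Theorem 1 of Cook and Forzani (2018) assumes that $H=n^{-1/2}+K_1$ and $J=H+K_2+K_3$ tend to zero, and concludes that

$$D_N=O_p\big(n^{-1/2}+K_1+K_2^{1/2}+K_3\big). \tag{6}$$

We will prove (6) without the term $K_3$ and without the assumption on $H$ and $J$. For later use, note that $\sigma^T\sigma=\lambda b^2$ gives

$$\mathrm{tr}(A^j)/n=b^{2j}K_j\asymp K_j,\qquad j=1,2. \tag{7}$$

### 3.3 Asymptotic results for one component

If $X$ is replaced by $c\Gamma(X-E(X))$, with $c>0$ and $\Gamma$ orthogonal, then $\beta$ and $\hat\beta$ are both multiplied by $c^{-1}\Gamma$, so $D_N$ does not change. We may therefore compute $D_N$ in the coordinates of (4), where $X=(Z,V^T)^T$ and $\beta=(b,0^T)^T$.

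Let $Q=I_n-n^{-1}1_n1_n^T$ be the centering projection, $n\ge2$. Put

$$y=n^{-1/2}Q(Y_1,\dots,Y_n)^T,$$

and define $z$ and $\varepsilon$ in the same way from the $Z_i$ and the $\epsilon_i$. Let $M$ be the $n\times(p-1)$ matrix with rows $n^{-1/2}V_i^T$. Then

$$y=bz+\varepsilon,\qquad \hat\sigma=(z,QM)^Ty,\qquad \hat\Sigma=(z,QM)^T(z,QM).$$

The sample covariance $s=z^Ty$ is almost surely nonzero, since given $z\ne0$ it is normal with positive mean. Set

$$w=M^Ty/s,\qquad d=QMw,\qquad t=z+d,\qquad \kappa=\|y\|/|s|.$$

Since $Qy=y$, we have $\hat\sigma=s(1,w^T)^T$. Thus $w$ is the weight that PLS places on the noise, $t$ is the vector of scores and $d$ is their contamination. The following proposition is purely algebraic.

**Proposition 1** *The vector $t$ is nonzero, and the slope $\hat b=t^Ty/\|t\|^2$ of $y$ on $t$ satisfies*

$$D_N=(\hat b-b)Z_N+\hat b\,w^TV_N, \tag{8}$$

$$|\hat b|\le\kappa\|y\|,\qquad |\hat b-b|\le\kappa^2|z^T\varepsilon|+\big(\kappa^2\|\varepsilon\|+b\kappa\big)\|d\|. \tag{9}$$

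PROOF. Because $d^Ty=w^TM^Ty=s\|w\|^2$, we have $t^Ty=s(1+\|w\|^2)$. The Cauchy–Schwarz inequality gives $\|t\|\,\|y\|\ge|t^Ty|\ge|s|$, so $t\neq0$ and

$$1/\|t\|\le\kappa. \tag{10}$$

Substituting $\hat\sigma^T\hat\sigma=s\,t^Ty$ and $\hat\sigma^T\hat\Sigma\hat\sigma=s^2\|t\|^2$ into (5) yields $\hat\beta=\hat b\,(1,w^T)^T$, which proves (8).

Next, $|\hat b|\le\|y\|/\|t\|\le\kappa\|y\|$. Finally, $y-bt=\varepsilon-bd$, so

$$\hat b-b=\frac{t^T(\varepsilon-bd)}{\|t\|^2}=\frac{z^T\varepsilon+d^T\varepsilon-b\,t^Td}{\|t\|^2}.$$

Applying Cauchy–Schwarz to $d^T\varepsilon$ and $t^Td$, and then (10), completes the proof of (9). □

Two lemmas supply the orders of the terms in (8) and (9). The first concerns only the simple regression of $Y$ on $Z$.

**Lemma 1** *We have $z^T\varepsilon=O_p(n^{-1/2})$, and each of $\|y\|$, $\|\varepsilon\|$ and $\kappa$ is $O_p(1)$.*

PROOF. The expectations $E\|y\|^2$ and $E\|\varepsilon\|^2$ are at most $\mathrm{var}(Y)=O(1)$. Since $z^T\varepsilon=n^{-1/2}\sum_iz_i\epsilon_i$, independence gives

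$$E\{(z^T\varepsilon)^2\}=\tau^2E\|z\|^2/n\le\mathrm{var}(Y)/n.$$

Also $\|z\|^2\to1$ in probability, as it is the sample variance of $n$ standard normal variables. Hence $s=b\|z\|^2+z^T\varepsilon=b+o_p(1)$. Since $b\asymp1$, it follows that $\kappa=O_p(1)$. □

The second lemma is the only place where the dimension enters.

**Lemma 2** *We have $\|d\|=O_p(K_1+K_2^{1/2})$ and $w^TV_N=O_p(K_2^{1/2})$.*

PROOF. With the unit vector $a=y/\|y\|$,

$$\|d\|\le\kappa\|MM^Ta\|,\qquad |w^TV_N|=\kappa|V_N^TM^Ta|.$$

Condition on $a$, which is independent of $(M,V_N)$. For a fixed orthogonal $n\times n$ matrix $U$, replacing $(M,a)$ by $(UM,Ua)$ changes neither $M^Ta$ nor $\|MM^Ta\|$. Moreover, $UM$ has the same distribution as $M$, because the rows of $M$ are independent $N(0,A/n)$ vectors. In computing expectations we may therefore take $a=(1,0,\dots,0)^T$, for which

$$M^Ta=n^{-1/2}V_1,\qquad MM^Ta=n^{-1}(V_1^TV_1,\,V_2^TV_1,\dots,V_n^TV_1)^T.$$

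Now $E(V_1^TV_1)=\mathrm{tr}(A)$, while $E\{(V^TV_1)^2\}=\mathrm{tr}(A^2)$ for any independent copy $V$ of $V_1$. Separating the first coordinate of $MM^Ta$ from the others and using Jensen's inequality, we obtain

$$E\|MM^Ta\|\le\frac{\mathrm{tr}(A)+\{(n-1)\mathrm{tr}(A^2)\}^{1/2}}{n},\qquad E\{(V_N^TM^Ta)^2\}=\frac{\mathrm{tr}(A^2)}{n}.$$

Both conclusions follow from Markov's inequality, (7) and $\kappa=O_p(1)$. □

Inserting Lemmas 1 and 2 into (9) gives $\hat b=O_p(1)$ and $\hat b-b=O_p(n^{-1/2}+K_1+K_2^{1/2})$. Since $Z_N\sim N(0,1)$ and $w^TV_N=O_p(K_2^{1/2})$, equation (8) now proves the theorem.

**Theorem 1** *Under (1)–(3), as $n\to\infty$ with $p$ varying arbitrarily,*

$$D_N=O_p\left(n^{-1/2}+\frac{\mathrm{tr}(\Omega_0)}{n\,\sigma^T\sigma}+\left\{\frac{\mathrm{tr}(\Omega_0^2)}{n(\sigma^T\sigma)^2}\right\}^{1/2}\right).$$

*In particular, (6) holds.*

Under Cook and Forzani's hypothesis the two rates are equivalent. Indeed, $\mathrm{tr}(\Omega_0^3)\le\mathrm{tr}(\Omega_0)\mathrm{tr}(\Omega_0^2)$ gives $K_3\le(K_1K_2)^{1/2}$, which is $o(K_2^{1/2})$ when $K_1\to0$. In the present proof the third trace never arises.

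The rates in their four corollaries can be read from a single statement.

**Corollary 1** *Assume (1)–(3) and that $\sigma^T\sigma\asymp p^\gamma$ for some $0\le\gamma\le1$.*

I. *If the eigenvalues of $\Omega_0$ are bounded, then $D_N=O_p(n^{-1/2}+n^{-1}p^{1-\gamma}+n^{-1/2}p^{1/2-\gamma})$.*

II. *If $\mathrm{tr}(\Omega_0)=O(p)$, then $D_N=O_p(n^{-1/2}p^{1-\gamma})$.*

PROOF. In case I, both traces in Theorem 1 are $O(p)$. In case II, $\mathrm{tr}(\Omega_0^2)\le\{\mathrm{tr}(\Omega_0)\}^2=O(p^2)$. □

Case II covers noise with finitely many eigenvalues of order $p$ and the rest bounded. In an abundant regression, where $\gamma=1$, both cases give the root-$n$ rate. In a sparse regression, where $\gamma=0$, case I gives $(p/n)^{1/2}$ when $p=O(n)$.

## 4 Conclusions

The proof attaches a source to each term of the Cook–Forzani rate. The term $n^{-1/2}$ is the cost of estimating a single slope, and would be present even if $Z$ were observed. The term $K_1$ comes from the inner product of a noise vector with itself, which appears because the same observations are used to form the weights and to fit the slope. The term $K_2^{1/2}$ comes from inner products between different noise vectors, including that of the new observation.

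The simplification rests on two features of the score vector. By (10), contamination cannot bring its length close to zero, so the PLS denominator needs no concentration result. By (9), the effect of contamination on the slope is at most linear in $\|d\|$, so a first-moment bound suffices. With several components one would need a lower bound on the smallest singular value of a matrix of scores, a problem that we have not addressed.

## References

Ahn, S. C. and Bae, J. (2022). Forecasting with partial least squares when a large number of predictors are available. Working paper.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* **74**, 1133–1150.

Basa, J., Cook, R. D., Forzani, L. and Marcos, M. (2024). Asymptotic distribution of one-component partial least squares regression estimators in high dimensions. *Canadian Journal of Statistics* **52**, 118–130.

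Castelli, L., Gannaz, I. and Marteau, C. (2023). A non-asymptotic analysis of the single component PLS regression. arXiv:2310.10115.

Chun, H. and Keleş, S. (2010). Sparse partial least squares regression for simultaneous dimension reduction and variable selection. *Journal of the Royal Statistical Society B* **72**, 3–25.

Cook, R. D. and Forzani, L. (2018). Big data and partial least-squares prediction. *Canadian Journal of Statistics* **46**, 62–78.

Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. *Annals of Statistics* **47**, 884–908.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society B* **75**, 851–877.

de Jong, S. (1993). SIMPLS: an alternative approach to partial least squares regression. *Chemometrics and Intelligent Laboratory Systems* **18**, 251–263.

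Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B* **67**, 427–444.

Helland, I. S. (1990). Partial least squares regression and statistical models. *Scandinavian Journal of Statistics* **17**, 97–114.

Kelly, B. and Pruitt, S. (2015). The three-pass regression filter: a new approach to forecasting using many predictors. *Journal of Econometrics* **186**, 294–316.

Lin, Y., Shi, J. and Wang, P. (2026). High-dimensional nonsparse regression under covariate shift via importance-weighted partial least squares. arXiv:2611.13423.
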